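# Determining the Numbers of Factors in Two-Way Factor Models: A Nearly Tight Statistical–Computational Gap from NP-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many observations are needed to determine the numbers of row and column factors of a $p\times q$ matrix time series whose white noise may be strongly correlated across entries. The series is Gaussian, with short memory, boundedly many factors, entry variances at most one and noise eigenvalues at least $1/\kappa$. The factors have strength at least $pq/s$, and removing one factor too few leaves a lag-one correlation of at least $\Delta$.

When $s$, $1/\Delta$ and $\max(p,q)$ exceed absolute constants, the minimax sample size is of order $\min\{s^2,(p+q)/\Delta^2\}$. A polynomial-time estimator succeeds with order $\min\{s^2,\kappa pq/\Delta^2\}$ observations. Our main result is that, for polynomially related dimensions and polynomially bounded parameters, the second quantity cannot be lowered by any factor $p^\epsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even if the noise covariance is known and the only task is to tell two factors from a larger fixed number. The same gap, $p+q$ against $\kappa pq$, arises in fitting a one-factor model with no assumption on the signal. The hardness is worst case over the noise covariance and uses no average-case conjecture.

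## 1 Introduction

Large panels of time series are common in economics, finance and environmental science, and factor models are the usual way to reduce their dimension. In the formulation of Pan and Yao (2008) and Lam and Yao (2012), a few factors carry all the serial dependence. What remains is white noise, whose components may be strongly correlated with each other.

Many panels have two indices. Wang, Liu and Chen (2019) proposed a model for such data with a row loading matrix and a column loading matrix. Its appeal is parsimony: the loadings have order $p+q$ parameters, against order $pq$ after vectorization. Methods for determining the numbers of factors were developed by Han, Chen and Zhang (2022), Gao and Tsay (2023), and Chen and Lam (2024), among others.

Xia (2025) determines these numbers by removing directions until the remainder is nearly white, as measured by max-type and sum-type statistics. The noise covariance need only have bounded entries. With factor strength $p^{1-\delta}q^{1-\omega}$, the stated guarantees require $p^\delta q^\omega n^{-1/2}\to0$. That paper also introduces a two-step transformation to reduce the interaction between row and column strengths. It helps in simulations, but the theoretical condition is unchanged. This raises a question. If an omitted factor leaves clearly visible autocorrelation, can a feasible method detect the omission from order $p+q$ observations, as the parameter count suggests?

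We show that order $p+q$ observations contain the answer, but that extracting it is NP-hard. Write the strength as $pq/s$, so that $s\asymp p^\delta q^\omega$. For the Gaussian class of Section 2, the sample sizes without and with a polynomial time limit are

$$
n_{\rm stat}=\min\Big\{s^2,\ \frac{p+q}{\Delta^2}\Big\},\qquad 
n_{\rm poly}=\min\Big\{s^2,\ \frac{\kappa pq}{\Delta^2}\Big\}. \tag{1.1}
$$

The first is optimal up to constants once $s$, $1/\Delta$ and $\max(p,q)$ exceed absolute constants. The second is optimal up to a factor $p^\epsilon$ under polynomial scaling, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For $p=q$ and constant $\kappa$ and $\Delta$, there are three regimes.

| Factor weakness | $n_{\rm stat}$ | $n_{\rm poly}$ |
|---|---|---|
| $\delta+\omega\le 1/2$ | $p^{2(\delta+\omega)}$ | $p^{2(\delta+\omega)}$ |
| $1/2<\delta+\omega\le1$ | $p$ | $p^{2(\delta+\omega)}$ |
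| $\delta+\omega>1$ | $p$ | $p^2$ |

In the middle regime the condition $p^\delta q^\omega n^{-1/2}\to0$ is statistically unnecessary, yet its exponent is the best possible in polynomial time. In the last regime a polynomial-time method needs essentially as many observations as the vectorized model.

The closest computational lower bound is that of Han, Chen, Yang and Zhang (2024). It concerns loading estimation and, like that of Zhang and Xia (2018), assumes the hypergraphic planted clique conjecture. Gaps from worst-case assumptions were obtained by Zhang, Wainwright and Jordan (2014) for sparse regression with an ill-conditioned design, and by Blanc, Koch, Strassle and Tan (2025) for specially constructed concept classes. We share with these two papers the idea that a limited sample can be simulated without knowing a solution of the hard instance.

Rank minimization and weighted low-rank approximation are known to be NP-hard (Buss, Frandsen and Shallit, 1999; Gillis and Glineur, 2011). Guruswami, Ren and Tang (2026) obtain rank gaps over finite fields from moment matrices. Our reduction also uses moment matrices, along with a special case of the combinatorial gap theorem of Barto and Kozik (2022). It must deliver more than a rank gap: every underfitted loading space has to be exposed by one bilinear combination of the data with bounded norm. This is what places the hard models in a class that is solvable from $n_{\rm stat}$ observations.

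Section 2 describes the model and the conditions. Section 3 gives the estimators and the matching lower bounds. It also shows that the factor $\kappa$ can be avoided when some column transformation exposes all the row factors. Section 4 concludes, and the Appendix contains the proofs.

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\sigma_j$ and $\lambda_j$ for the $j$th largest singular value and eigenvalue. Put $N=pq$. If $D$ has columns $\mathrm{vec}(D_1),\dots,\mathrm{vec}(D_m)$ with $D_j\in\mathbb R^{p\times q}$, let $\mathrm{mat}(D)=(D_1,\dots,D_m)$. The constant $C$ may change between occurrences. Definitions are given for rows. Their column versions are obtained by transposing the data.

## 2 Methodology

### 2.1 Two-way Factor Models

We observe

$$
Y_t=\mathbf R F_t\mathbf C^\top+E_t,\qquad t=1,\dots,n, \tag{2.1}
$$

where $\mathbf R$ is $p\times r$, $\mathbf C$ is $q\times c$, and both have full column rank. Pure white noise is included as $r=c=0$. Let $y_t=\mathrm{vec}(Y_t)$, $\Gamma_h=\mathbb E\,y_{t+h}y_t^\top$ and $\Sigma_e=\mathrm{Cov}(\mathrm{vec}\,E_t)$.

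For a subspace $\mathcal A\subseteq\mathbb R^p$, we measure the serial correlation left after removing $\mathcal A$ by

$$
\rho(\mathcal A)=\sup_{u\perp\mathcal A,\ v,\,u',\,v'}\big|\mathrm{Corr}(u^\top Y_{t+1}v,\ u'^\top Y_tv')\big|,\qquad 
\rho_k=\inf_{\dim\mathcal A\le k}\rho(\mathcal A). \tag{2.2}
$$

The vectors are nonzero, and an empty supremum is zero. This is a scale-free and basis-free analogue of the max-type criterion of Xia (2025).

### 2.2 Regularity Conditions

Fix constants $M\ge3$ and $r_0\ge3$. The parameters $\kappa\ge2$, $s\in[1,\infty]$ and $\Delta\in(0,1/4]$ may vary with the dimensions.

**Assumption 2.1.**

- (A1) The process $(F_t,E_t)$ is centered, stationary and Gaussian. The noise $E_t$ is independent of $\{F_j:j\le t\}\cup\{E_j:j<t\}$, and $r,c\le r_0$.
- (A2) For every $m$, the covariance matrix of $(y_1^\top,\dots,y_m^\top)^\top$ is at most $M\,I_m\otimes\Gamma_0$.
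- (A3) Each entry of $Y_t$ has variance at most one, and $\Sigma_e\succeq\kappa^{-1}I_N$.

**Assumption 2.2.** Either $r=c=0$, or the following conditions and their column versions hold.

- (A4) $\sigma_r(\mathrm{mat}\,\Gamma_1)\ge pq/s$.
- (A5) $\rho_{r-1}\ge\Delta$.

Condition (A2) bounds the spectral density relative to the variance. Condition (A3) allows nonseparable noise with eigenvalues of order $pq$.

Condition (A4) bounds the eigenvalues of the lag-one matrix of Wang, Liu and Chen (2019), and is void when $s=\infty$. Loadings with squared singular values of orders $p^{1-\delta}$ and $q^{1-\omega}$, with nondegenerate factor autocovariance, correspond to $s\asymp p^\delta q^\omega$.

By (A1), $\rho_r=0$, so (A5) is the separation on which a white-noise method relies. If it fails, some $r-1$ directions already leave a weakly correlated remainder.

## 3 Identifying the Numbers of Factors

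### 3.1 Max-type and Sum-type Estimators

Let $n\ge3$ and $m=\lfloor(n-1)/2\rfloor$. For $h=0,1$, put

$$
\widehat\Gamma_h=\frac1m\sum_{t=1}^my_{t+h}y_t^\top,\qquad 
\check\Gamma_h=\frac1m\sum_{t=m+1}^{2m}y_{t+h}y_t^\top .
$$

Fix $\alpha\in(0,1/5)$ and let $\ell=\min(r_0^2,N)$. With the absolute constant $C_0$ of Lemma A.1, define

$$
\eta_D=C_0M\sqrt{\frac{D+\log(1/\alpha)}m},\qquad 
\tau_1=\frac{2MN}{\sqrt{\alpha m}},\qquad 
\tau_2=\sqrt{\frac{3\ell N}{\alpha m}} .
$$

Let $\widehat\rho(\mathcal A)$ and $\widehat\rho_k$ be (2.2) with $\widehat\Gamma_h$ in place of $\Gamma_h$. The max-type and sum-type estimators are

$$
\widehat r_{\rm M}=\min\{k:\widehat\rho_k\le4\eta_{p+q}\},\qquad 
\widehat r_{\rm S}=\#\{j:\sigma_j(\mathrm{mat}\,\widehat\Gamma_1)>\tau_1\}.
$$

When $r$ is given, let $\widehat{\mathcal A}_{\rm M}$ be an $r$-dimensional subspace with $\widehat\rho(\widehat{\mathcal A}_{\rm M})\le\widehat\rho_r+\eta_{p+q}$. The max-type estimator requires a search over subspaces. The sum-type estimator is a standard thresholding rule; compare Han, Chen and Zhang (2022).

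A third estimator first constructs a few lagged instruments.

**Algorithm 1 (two-step procedure).**

1. Let $Q$ contain the $\ell$ leading right singular vectors of $\widehat K=\widehat\Gamma_0^{-1/2}\widehat\Gamma_1\widehat\Gamma_0^{-1/2}$. Put $Z=\widehat\Gamma_0^{-1/2}Q$.
2. Put $\widehat B=\check\Gamma_1Z$ and return $\widehat r_{\rm I}=\#\{j:\sigma_j(\mathrm{mat}\,\widehat B)>\tau_2\}$. When $r$ is given, also return the span $\widehat{\mathcal A}_{\rm I}$ of the $r$ leading left singular vectors of $\mathrm{mat}\,\widehat B$.

We set $\widehat r_{\rm M}=0$ if $\eta_{p+q}>1/2$, and $\widehat r_{\rm I}=0$ if $\eta_N>1/2$. The corresponding subspace is then arbitrary. Both $\widehat r_{\rm S}$ and Algorithm 1 run in polynomial time. None of the estimators uses $s$, $\kappa$ or $\Delta$.

### 3.2 Properties of the Estimators

**Theorem 3.1.** *There is $C=C(M,r_0,\alpha)$ such that, under Assumption 2.1, the following statements and their column versions hold with probability at least $1-5\alpha$.*

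*(i) None of $\widehat r_{\rm M}$, $\widehat r_{\rm S}$, $\widehat r_{\rm I}$ exceeds $r$.*

*(ii) $\rho(\widehat{\mathcal A}_{\rm M})\le C\sqrt{(p+q)/n}$ and $\rho(\widehat{\mathcal A}_{\rm I})\le C\sqrt{\kappa pq/n}$.*

*(iii) If Assumption 2.2 also holds, then $\max(\widehat r_{\rm M},\widehat r_{\rm S})=r$ when $n\ge Cn_{\rm stat}$, and $\max(\widehat r_{\rm I},\widehat r_{\rm S})=r$ when $n\ge Cn_{\rm poly}$.*

**Theorem 3.2.** *Let $\max(p,q)\ge20$, $s\ge160$ and $\Delta\le1/80$. There is an absolute constant $c_0>0$ with the following properties.*

*(i) If $n\le c_0n_{\rm stat}$, every estimator of $(r,c)$ is correct with probability at most $0.6$ under some model satisfying Assumptions 2.1 and 2.2.*

*(ii) If $n\le c_0(p+q)/\Delta^2$, then for every estimator of a row line and a column line there is a model with $r=c=1$, satisfying Assumption 2.1, under which both residual correlations are below $\Delta$ with probability at most $0.6$.*

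### 3.3 The Computational Limit

Let $q,n,s,\kappa,\Delta$ be functions of $p$, computable in time polynomial in $p$, with rational values or $s=\infty$. Assume that $q,n,\kappa$ and $1/\Delta$ are polynomially bounded in $p$. An algorithm may be randomized. It receives the data to polynomially many binary digits, as in Ma and Wu (2015), and reports a subspace by a rational basis. Put

$$
\Lambda_p=\min\{p,\ q,\ n_{\rm poly}/n\}.
$$

**Theorem 3.3 (main result).** *Fix $k\ge2$. Suppose a polynomial-time algorithm, given the data and $\Sigma_e$, performs one of the following tasks with probability at least $2/3$ for all large $p$.*

*(a) For a fixed $k_0$ with $1\le k_0<k\le r_0$, it decides whether $(r,c)=(k_0,k_0)$ or $(k,k)$, in every model of these two kinds that satisfies Assumptions 2.1 and 2.2. Here $k_0\ge2$ unless $s=\infty$.*

*(b) With $s=\infty$, in every model with $r=c=1$ that satisfies Assumption 2.1, it returns a subspace $\widehat{\mathcal A}$ with $\dim\widehat{\mathcal A}\le k-1$ and $\rho(\widehat{\mathcal A})<\Delta$.*

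*If $\Lambda_p\ge p^\epsilon$ for some $\epsilon>0$ and all large $p$, then $\mathrm{NP}\subseteq\mathrm{BPP}$. If only $\Lambda_p\ge(\log p)^{18k(k-1)+1}$ for all large $p$, then the randomized exponential time hypothesis is false.*

That hypothesis states that randomized algorithms for 3-SAT need time exponential in the number of variables.

**Remark 3.1.** First, $k$ is an arbitrary constant. Thus, when $r_0$ is large enough, part (a) rules out approximating the numbers of factors within any prescribed constant ratio.

Second, part (b) involves no strength or separation condition. The residual correlation attainable by fitting a one-factor model is of order $\sqrt{(p+q)/n}$. In polynomial time it is essentially $\min\{1,\sqrt{\kappa pq/n}\}$, even if boundedly many extra factors are fitted.

Third, the gap needs two indices. For $q=1$, the Courant–Fischer theorem gives $\widehat\rho_k=\sigma_{k+1}(\widehat K)$. The size $n_{\rm stat}$ is then attained in polynomial time for every $\kappa$.

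**Remark 3.2.** The hard models have AR(1) factors of unequal variances. Their noise is an independent idiosyncratic term plus a relatively small number of strong white common shocks. A 3-SAT formula is encoded in the span of the shock loadings, and the reduction always simulates a $k$-factor model.

If the formula is unsatisfiable, no $k-1$ directions whiten this model. If it is satisfiable, there is a $k_0$-factor model whose signal differs only along the shocks. With $n_{\rm poly}/p^\epsilon$ observations the shocks conceal that difference.

### 3.4 Transformed Factor Models

The two-step method of Xia (2025) replaces $Y_t$ by $Y_tV$ for an estimated matrix $V$. One can use the signal of the best such transformation without finding it. Let $\bar Y_t=\mathbb E(Y_t\mid Y_{t-1})$. For $r\ge1$, define

$$
\Delta_*^2=\sup_{V\ne0}\ \lambda_r\Big(\{\mathbb E\,Y_tVV^\top Y_t^\top\}^{-1}\,\mathbb E\,\bar Y_tVV^\top\bar Y_t^\top\Big),
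$$

where $V$ ranges over $q\times q$ matrices.

Put $\widehat\Pi=\widehat\Gamma_1\widehat\Gamma_0^{-1}\widehat\Gamma_1^\top$. Let $\mathcal E_k\subseteq(\mathbb R^q\otimes\mathbb R^p)^{\otimes k}$ consist of the tensors that are antisymmetric in their $k$ row indices. Define $\widehat r_{\rm D}$ as the largest $k\in\{1,\dots,r_0\}$ for which some $\Theta\in\mathcal E_k$ satisfies

$$
\Theta^\top(\widehat\Pi+4\eta_N^2\widehat\Gamma_0)^{\otimes k}\Theta<(1+2^{-k})\,\Theta^\top\widehat\Pi^{\otimes k}\Theta. \tag{3.1}
$$

Set $\widehat r_{\rm D}=0$ if there is no such $k$ or if $\eta_N>1/2$. Checking (3.1) is an eigenvalue problem of size at most $N^{r_0}$. Linearizing minors in a tensor power is a known device; see Johnston, Lovitz and Vijayaraghavan (2023).

**Theorem 3.4.** *Assume (A1), (A2) and $\Sigma_e\succ0$. With probability at least $1-\alpha$, we have $\widehat r_{\rm D}\le r$, with equality if $r\ge1$ and $n\ge C(M,r_0,\alpha)\,pq/\Delta_*^2$.*

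## 4 Conclusion

For Gaussian two-way factor models with cross-correlated white noise, (1.1) gives the sample sizes needed to determine the numbers of factors, in the ranges of Theorems 3.2 and 3.3. The saving from $pq$ to $p+q$ is available statistically. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method obtains it uniformly, whatever lags, projections or iterations it uses.

The lower bounds extend to any larger class, including classes with non-Gaussian or weakly serially correlated noise. The upper bounds are proved only for Gaussian series and lag one, and their thresholds are not calibrated for practice. Theorem 3.3 uses noise that is aligned with the loadings, and makes no claim about isotropic or separable noise.

## Appendix: Lemmas and Proofs

Write $\|a\|_\Gamma=(a^\top\Gamma_0a)^{1/2}$, and note that $u^\top Y_tv=(v\otimes u)^\top y_t$.

A *standard AR series* is a stationary Gaussian AR(1) series with variance one and coefficient $1/2$. Its covariance matrix $T_n=(2^{-|i-j|})$ satisfies $\|T_n\|_2\le3$ and $\|T_n\|_F^2\le2n$. Hence any linear image of independent standard AR series, plus independent Gaussian white noise, satisfies (A2) with $M=3$.

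### A.1 A deviation bound free of the covariance

**Lemma A.1.** *Assume (A1), (A2) and $\Gamma_0\succ0$. Let either $\mathcal T=\mathbb R^N$ and $D=N$, or $\mathcal T=\{v\otimes u\}$ and $D=p+q$. There is an absolute constant $C_0\ge1$ such that, if $\eta_D\le1$, then with probability at least $1-\alpha$,*

$$
|a^\top(\widehat\Gamma_h-\Gamma_h)b|\le\eta_D\|a\|_\Gamma\|b\|_\Gamma\qquad\text{for all }a,b\in\mathcal T,\ h=0,1 .
$$

*The same holds for $\check\Gamma_h$. Under (A3), for every $m$, we also have $\mathbb E\|\widehat\Gamma_1-\Gamma_1\|_F^2\le4M^2N^2/m$.*

*Proof.* Put $\psi(a,b)=a^\top(\widehat\Gamma_h-\Gamma_h)b$, and let $\|a\|_\Gamma=\|b\|_\Gamma=1$. By (A2), the vector $(a^\top y_{t+h},b^\top y_t)_{t\le m}$ has covariance of norm at most $2M$. So $\psi(a,b)$ is a centered quadratic form in $2m$ standard normal variables, whose matrix has norm at most $M/m$. Its variance is at most $4M^2/m$, which gives the last assertion. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives

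$$
\mathbb P\big\{|\psi(a,b)|>CM(\sqrt{x/m}+x/m)\big\}\le2e^{-x}. \tag{A.1}
$$

We claim that, for $\varepsilon\le1$, an $\varepsilon$-separated subset of $\{\Gamma_0^{1/2}a:a\in\mathcal T,\|a\|_\Gamma=1\}$ has size $H$ with $\log H\le CD\{1+\log(1/\varepsilon)\}$. For $\mathcal T=\mathbb R^N$ this is the volume bound.

In the other case, a random hyperplane through the origin separates any two of the points with probability at least $\varepsilon/\pi$. By a union bound, some $L=D+\lceil2\pi\varepsilon^{-1}\log H\rceil$ hyperplanes give all the points distinct strict sign patterns. These are sign patterns of $L$ quadratic polynomials in $(u,v)\in\mathbb R^D$. Warren (1968) shows that $L\ge D$ polynomials of degree two in $D$ variables have at most $(8eL/D)^D$ strict sign patterns. Thus $w=D^{-1}\log H$ satisfies $e^w\le8e(2+2\pi w/\varepsilon)$, which proves the claim.

Let $a_j,b_j$ approximate $a,b$ in $2^{-j}$-nets for $\|\cdot\|_\Gamma$. Then

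$$
\psi(a,b)=\psi(a_0,b_0)+\sum_{j\ge1}\{\psi(a_j-a_{j-1},b_j)+\psi(a_{j-1},b_j-b_{j-1})\}.
$$

The increments have norm at most $3\cdot2^{-j}$. Apply (A.1) to all possible terms at level $j$, with $x=C'D(j+1)+\log(1/\alpha)$. For large $C'$ the failure probabilities sum to at most $\alpha$. Summing the bounds over $j$ completes the proof. ∎

### A.2 Proof of Theorem 3.1

If $\eta_{p+q}$ or $\eta_N$ exceeds $1/2$, the corresponding parts of (i) and (ii) are trivial. We therefore assume in each case that it does not.

*Max-type estimator.* Put $\eta=\eta_{p+q}$. On the event of Lemma A.1, each sample correlation is within $2\eta/(1-\eta)\le4\eta$ of its population value. Hence $|\widehat\rho(\mathcal A)-\rho(\mathcal A)|\le4\eta$ for all $\mathcal A$. Since $\rho_r=0$, we get $\widehat r_{\rm M}\le r$ and $\rho(\widehat{\mathcal A}_{\rm M})\le9\eta$. Under (A5), $\widehat r_{\rm M}=r$ when $\Delta>8\eta$.

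*Sum-type estimator.* By (A1), the columns of $\Gamma_1$ lie in the range of $\mathbf C\otimes\mathbf R$. So $\mathrm{mat}\,\Gamma_1$ has rank at most $r$. Markov's inequality gives $\|\widehat\Gamma_1-\Gamma_1\|_F\le\tau_1$ with probability at least $1-\alpha$. By Weyl's inequality, $\widehat r_{\rm S}\le r$. Under (A4), equality holds when $N/s>2\tau_1$, and hence when $n\ge Cs^2$.

*Algorithm 1.* Put $\eta=\eta_N$, and work on the events of Lemma A.1 for both blocks with $\mathcal T=\mathbb R^N$. Then $\widehat\Gamma_0$ and $\check\Gamma_0$ lie between $\Gamma_0/2$ and $3\Gamma_0/2$. The matrix $K=\widehat\Gamma_0^{-1/2}\Gamma_1\widehat\Gamma_0^{-1/2}$ has rank at most $\ell$, and $\|\widehat K-K\|_2\le2\eta$. Therefore

$$
\|K(I-QQ^\top)\|_2\le\|\widehat K(I-QQ^\top)\|_2+2\eta\le4\eta.
$$

Also $\|a^\top(\check\Gamma_1-\Gamma_1)Z\|\le\sqrt2\,\eta\|a\|_\Gamma$ for every $a$. It follows that

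$$
\begin{aligned}
\|a^\top\Gamma_1\Gamma_0^{-1/2}\|
&\le\sqrt{3/2}\,\big\{\|a^\top\Gamma_1Z\|+\|a^\top\widehat\Gamma_0^{1/2}K(I-QQ^\top)\|\big\}\\
&\le2\|a^\top\widehat B\|+8\eta\|a\|_\Gamma .
\end{aligned}
$$

For $a=v\otimes u$ with unit vectors $u,v$, we have $\|a^\top\widehat B\|\le\|u^\top\mathrm{mat}\,\widehat B\|$. We also have $\|a\|_\Gamma\ge\kappa^{-1/2}$, because $\Gamma_0\succeq\Sigma_e$. So the span $\mathcal A_j$ of the $j$ leading left singular vectors satisfies

$$
\rho(\mathcal A_j)\le2\sqrt\kappa\,\sigma_{j+1}(\mathrm{mat}\,\widehat B)+8\eta. \tag{A.2}
$$

Put $z_t=Z^\top y_t$ and $e_t=\mathrm{vec}\,E_t$. The factor part of $\mathrm{mat}\,\widehat B$ has rank at most $r$, so

$$
\sigma_{r+1}(\mathrm{mat}\,\widehat B)\le\Big\|\frac1m\sum_{t=m+1}^{2m}e_{t+1}z_t^\top\Big\|_F .
$$

On our events, $\sum_t\|z_t\|^2=m\,\mathrm{tr}(Z^\top\check\Gamma_0Z)\le3\ell m$. We may therefore multiply the $t$th summand by the indicator of $\sum_{j=m+1}^t\|z_j\|^2\le3\ell m$.

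Since $Z$ depends only on $y_1,\dots,y_{m+1}$, the modified summands are martingale differences. Their average has mean squared norm at most $3\ell\,\mathrm{tr}(\Sigma_e)/m\le3\ell N/m$. Outside a further event of probability $\alpha$, we obtain $\sigma_{r+1}(\mathrm{mat}\,\widehat B)\le\tau_2$.

This gives $\widehat r_{\rm I}\le r$, and (A.2) with $j=r$ gives (ii). Under (A5), inequality (A.2) with $j=r-1$ gives $\widehat r_{\rm I}=r$ when $\Delta>2\sqrt\kappa\,\tau_2+8\eta$. This holds for $n\ge C\kappa N/\Delta^2$.

We have excluded five events, each of probability at most $\alpha$. The same events serve for the columns. ∎

### A.3 Proof of Theorem 3.2

By symmetry, assume $p\ge q$. Let $u_0\in\mathbb R^p$ and $v_0\in\mathbb R^q$ be unit vectors with equal entries. Let $\xi$ have independent uniform coordinates $\pm(p-1)^{-1/2}$ in an orthonormal basis of $u_0^\perp$.

(i) Put $w_0=v_0\otimes u_0$ and $\Sigma_e=I/2+(N/8)w_0w_0^\top$. With a standard AR series $g_t$, compare the white noise $y_t=e_t$ with

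$$
y_t=g_tb_\xi+e_t,\qquad b_\xi=v_0\otimes\big(\sqrt{2N/s}\,u_0+2\sqrt\Delta\,\xi\big).
$$

The entry variances are at most $5/8+4/s+8\Delta\le1$. The strength is $\|b_\xi\|^2/2\ge N/s$. The series $\xi^\top Y_tv_0$ has autocorrelation $2\Delta/(4\Delta+1/2)\ge\Delta$. So both assumptions hold with $r=c=1$.

Let $L_\xi$ be the likelihood ratio against white noise, and put $\theta=b_\xi^\top\Sigma_e^{-1}b_{\xi'}$. Then $|\theta|\le16/s+8\Delta|\xi^\top\xi'|\le1/5$. For independent factor paths $g,g'$,

$$
\mathbb E_0L_\xi L_{\xi'}=\mathbb E\,e^{\theta g^\top g'}=\det(I-\theta^2T_n^2)^{-1/2}\le e^{2n\theta^2}. \tag{A.3}
$$

The variable $\xi^\top\xi'$ is an average of $p-1$ independent signs. Hence the likelihood ratio of the mixture over $\xi$ has second moment at most

$$
e^{1024n/s^2}\{1-512n\Delta^2/(p-1)\}^{-1/2}.
$$

For small $c_0$ this is at most $1.01$. The total variation distance is then at most $0.05$, which proves (i).

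(ii) Take $\Sigma_e=I/2$ and $b_\xi=2\sqrt\Delta\,v_0\otimes\xi$. Let the unit vector $\widehat a$ span the estimated row line. If $(\widehat a^\top\xi)^2\le1/2$, some unit $u\perp\widehat a$ has $(u^\top\xi)^2\ge1/2$. Then $u^\top Y_tv_0$ has autocorrelation at least $\Delta$.

Success therefore requires $(\widehat a^\top\xi)^2>1/2$. Under white noise independent of $\xi$, Hoeffding's inequality bounds the probability of this event by $2e^{-(p-1)/4}$. By (A.3) and the Cauchy–Schwarz inequality, the success probability averaged over $\xi$ is at most $\{2e^{-(p-1)/4+128n\Delta^2}\}^{1/2}$. This is below $0.6$ for $p\ge20$ and small $c_0$. ∎

### A.4 From a formula to a space of matrices

Let $\Phi$ be a 3-CNF formula in $n_\Phi$ variables with values $\pm1$. For a set $S$ of variables, let $\Omega_S$ be the set of assignments to $S$ that satisfy every clause whose variables all lie in $S$.

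The next lemma is a quantitative form of a special case of Barto and Kozik (2022). We include a proof.

**Lemma A.2.** *Put $J_l=3l(l+1)/2$. Suppose that every $S$ with $|S|\le J_l$ has a nonempty list $\mathcal L_S\subseteq\Omega_S$ of size at most $l$. Suppose also that restriction to $T\subseteq S$ maps $\mathcal L_S$ into $\mathcal L_T$. Then $\Phi$ is satisfiable.*

*Proof.* We use induction on $l$. For $l=0$ the hypothesis cannot hold. Let $l\ge1$ and $|T|\le J_{l-1}$. Call $\beta\in\mathcal L_T$ *extendable* if it has an extension in $\mathcal L_{T\cup U}$ for every $U$ with $|U|\le3$. Restrictions of extendable assignments are extendable.

Each such $T$ has an extendable assignment. Otherwise, choose for every $\beta\in\mathcal L_T$ a set $U_\beta$ on which extension fails. The set $S=T\cup\bigcup_\beta U_\beta$ has size at most $J_l$. Any member of $\mathcal L_S$ restricts to some $\beta\in\mathcal L_T$ and to an extension of $\beta$ in $\mathcal L_{T\cup U_\beta}$. This is a contradiction.

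If every $T$ has at most $l-1$ extendable assignments, apply the induction hypothesis to them. Otherwise some $T$ has $l$ of them. For $|U|\le3$, the restriction map $\mathcal L_{T\cup U}\to\mathcal L_T$ is then onto, and hence bijective.

Fix $\beta\in\mathcal L_T$, and let $\beta^U$ be its unique extension. Give variable $i$ its value in $\beta^{\{i\}}$. By uniqueness, this global assignment agrees with $\beta^U$ on $U$. Taking $U$ to be the variables of a clause shows that the clause is satisfied. ∎

Fix $1\le k_0<k$, and put $J=J_{k-1}$ and $B_0=4^{J+1}$. Let $\mathcal H$ be the space of multilinear polynomials of degree at most $J$, identified with their coefficient vectors. By Parseval's identity, $\|P\|\le\|P\|_\infty=\max_x|P(x)|$. For an assignment $x$, let $\phi_x$ be the vector of monomials evaluated at $x$. Its entries are $\pm1$, and $\phi_x^\top P=P(x)$.

For $|S|\le J$, let $\mathcal H_S\subseteq\mathcal H$ be the functions of the variables in $S$. Let $\chi_\beta\in\mathcal H_S$ be the indicator of $\beta\in\{\pm1\}^S$. Define $\mathcal X$ as the space of symmetric matrices $X$ on $\mathcal H$ such that, for all $|S|\le J$ and $\beta,\gamma\in\{\pm1\}^S$,

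$$
\chi_\beta^\top X\chi_\gamma=0\quad\text{unless }\beta=\gamma\in\Omega_S. \tag{A.4}
$$

Put $\tau(X)=\mathbf 1^\top X\mathbf 1$, where $\mathbf 1$ is the constant polynomial.

We work in $\mathbb R^d=\mathcal H\oplus\mathbb R^{k_0-1}\oplus\mathbb R^k$, so that $d=O(n_\Phi^J)$. Let $\mathcal V$ be the span of two families of block matrices:

1. the matrices $\mathrm{diag}(X,\ \tau(X)I_{k_0-1},\ -\tau(X)I_k)$ with $X\in\mathcal X$;
2. the skew-symmetric matrices whose $(1,1)$ and $(1,3)$ blocks vanish.

This space is closed under transposition, and a rational basis is computable in polynomial time. Define

$$
W_0=\mathrm{diag}(0,0,I_k),\qquad W_x=\mathrm{diag}(\phi_x\phi_x^\top,I_{k_0-1},0).
$$

Their ranks are $k$ and $k_0$. If $x$ satisfies $\Phi$, then $\phi_x\phi_x^\top\in\mathcal X$ with $\tau=1$, so $W_x-W_0\in\mathcal V$. Every skew-symmetric matrix whose range lies in that of $W_0$, or in that of $W_x$, belongs to the second family.

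Call $(u,v)$ a *clean pair* if

$$
u^\top Gv=0\ \text{ for all }G\in\mathcal V,\qquad u^\top W_0v=1,\qquad\|u\|\,\|v\|\le B_0 .
$$

**Lemma A.3.** *Let $\mathcal A\subseteq\mathbb R^d$ be a subspace.*

*(a) If $\dim\mathcal A<k_0$, there is a clean pair with $u\perp\mathcal A$.*

*(b) If $\dim\mathcal A<k$, there is a test of $(\Phi,\mathcal A)$, running in polynomial time for rational $\mathcal A$, with two properties. If it accepts, $\Phi$ is satisfiable. If it rejects, there is a clean pair with $u\perp\mathcal A$.*

*Proof.* (a) For $z\in\mathbb R^{k_0}$, put $u=v=(z_1\mathbf 1,(z_2,\dots,z_{k_0}),(z,0))$. By counting dimensions, some unit $z$ gives $u\perp\mathcal A$. On the first family, $u^\top Gu=\tau(X)(\|z\|^2-\|z\|^2)=0$. On the second it vanishes by skew-symmetry. Finally $u^\top W_0u=1$ and $\|u\|^2=2$.

(b) Let $\mathcal A_1$ and $\mathcal A_3$ be the projections of $\mathcal A$ on the first and third blocks. For $|S|\le J$, let $\mathcal L_S$ consist of those $\beta\in\Omega_S$ for which some $a_\beta\in\mathcal A_1$ satisfies

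$$
\max_{P\in\mathcal H_S,\ \|P\|_\infty\le1}|P(\beta)-a_\beta^\top P|<1. \tag{A.5}
$$

Membership is decided by a linear program. The test accepts if all lists are nonempty.

The lists are closed under restriction, because $\mathcal H_T\subseteq\mathcal H_S$ for $T\subseteq S$. Moreover, the vectors $a_\beta$, $\beta\in\mathcal L_S$, are linearly independent. Indeed, suppose $\sum t_\beta a_\beta=0$ with $t\ne0$. Choose $P$ with $P(\beta)=\mathrm{sign}(t_\beta)$ on the list and zero elsewhere. Then (A.5) gives the contradiction

$$
\sum|t_\beta|=\sum t_\beta\{P(\beta)-a_\beta^\top P\}<\sum|t_\beta|.
$$

Thus $|\mathcal L_S|\le k-1$. If the test accepts, Lemma A.2 shows that $\Phi$ is satisfiable.

Suppose instead that $\mathcal L_S$ is empty. By duality, the minimum over $a_\beta\in\mathcal A_1$ of the left side of (A.5) equals

$$
\max\{P(\beta):P\in\mathcal H_S,\ P\perp\mathcal A_1,\ \|P\|_\infty\le1\}.
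$$

So each $\beta\in\Omega_S$ has some $P_\beta$ in this feasible set with $P_\beta(\beta)=1$.

Let $P=\sum_{\beta\in\Omega_S}\zeta_\beta P_\beta$, with independent $\zeta_\beta$ uniform on $[-1,1]$. For each $\beta\in\Omega_S$, the probability that $|P(\beta)|<2^{-J-1}$ is at most $2^{-J-1}$. Since $|\Omega_S|\le2^J$, some realization satisfies

$$
P\perp\mathcal A_1,\qquad\|P\|_\infty\le2^J,\qquad|P|\ge2^{-J-1}\ \text{on }\Omega_S .
$$

Define $Q\in\mathcal H_S$ by $Q=1/P$ on $\Omega_S$ and $Q=0$ elsewhere. Then (A.4) gives, also when $\Omega_S$ is empty,

$$
P^\top XQ=\sum_{\beta\in\Omega_S}\chi_\beta^\top X\chi_\beta=\tau(X)\qquad\text{for all }X\in\mathcal X .
$$

Choose a unit vector $w\in\mathbb R^k$ orthogonal to $\mathcal A_3$. Put $u=(P,0,w)$ and $v=(Q,0,w)$. Then $u\perp\mathcal A$ and $u^\top W_0v=1$. On the first family, $u^\top Gv=\tau(X)-\tau(X)=0$. On the second, only the skew-symmetric $(3,3)$ block can contribute, and it contributes zero. Finally $\|u\|^2\|v\|^2\le(4^J+1)(4^{J+1}+1)\le B_0^2$. ∎

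### A.5 Proof of Theorem 3.3

For task (b), take $k_0=1$. Given $\Phi$, suppose that $p$ is chosen so that

$$
\Lambda_p\ge C_1d^6, \tag{A.6}
$$

where $C_1$ is a large constant depending on $k$. In particular, $p$, $q$ and $s^2$ are all at least $C_1d^6$.

*Step 1: the models.* Let the $d$ columns of $O_1\in\mathbb R^{p\times d}$ be normalized indicators of disjoint sets of size $\lfloor p/d\rfloor$. Define $O_2\in\mathbb R^{q\times d}$ in the same way. Put

$$
\iota(G)=O_1GO_2^\top,\qquad b=\lfloor p/d\rfloor\lfloor q/d\rfloor\ge\frac N{4d^2},\qquad\mu=\frac{2N}s,\qquad\nu=\frac{4B_0^2\Delta}\kappa .
$$

The map $\iota$ is an isometry. Each entry of $\iota(G)$ is zero or an entry of $G$ divided by $\sqrt b$. The noise is

$$
E_t=\kappa^{-1/2}\Xi_t+\tfrac12\sqrt b\ \iota(G_t),
$$

where $\Xi_t$ and $G_t$ are standard Gaussian in $\mathbb R^{p\times q}$ and in $\mathcal V$, all independent. The matrix $\Sigma_e$ is rational and computable from $\Phi$ in time polynomial in $p$.

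Let $W$ be $W_0$, or $W_x$ for a satisfying assignment $x$. Let $r$ be its rank, and let $U=(u_1,\dots,u_r)$ be an orthonormal basis of its range. Define

$$
Y_t=\iota\big(\sqrt\nu\,g_tW+\sqrt\mu\,UA_tU^\top\big)+E_t. \tag{A.7}
$$

Here $A_t$ is $r\times r$ and skew-symmetric. Its entries above the diagonal and $g_t$ are independent standard AR series, independent of the noise.

This is model (2.1) with $\mathbf R=O_1U$, $\mathbf C=O_2U$ and $c=r$. Write $\mathbb P_0$ and $\mathbb P_x$ for the laws of the sample. They share the same $\Sigma_e$, and have $r=k$ and $r=k_0$ respectively.

*Step 2: conditions (A1)–(A4).* Conditions (A1) and (A2) hold by construction. (In task (b) only $\mathbb P_x$ needs to lie in the class.) Entries of $W$ are bounded by one. Entries of $G_t$ and $UA_tU^\top$ have variance at most one. Hence each entry of $Y_t$ has variance at most

$$
\frac12+\frac14+\frac{\nu+\mu}b\le\frac34+\frac{2B_0^2d^2}N+\frac{8d^2}s\le1
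$$

by (A.6). This proves (A3).

The AR series in (A.7) multiply mutually orthogonal matrices $D_j$. These are $\sqrt\nu\,\iota(W)$ and $\sqrt\mu\,\iota(u_iu_{i'}^\top-u_{i'}u_i^\top)$ for $i<i'$. Put $S_W=\sum_j\mathrm{vec}(D_j)\mathrm{vec}(D_j)^\top$. Then $\Gamma_1=S_W/2$, and

$$
\mathrm{mat}(\Gamma_1)\,\mathrm{mat}(\Gamma_1)^\top=\frac14\sum_j\|D_j\|_F^2D_jD_j^\top\succeq\frac{\mu^2(r-1)}2\,\mathbf R\mathbf R^\top .
$$

This gives (A4) for $r\ge2$, and the column version is identical. For $s=\infty$ there is nothing to prove.

*Step 3: condition (A5).* Let $(u,v)$ be a clean pair. The matrices $G_t$, $UA_tU^\top$ and $W-W_0$ all lie in $\mathcal V$. So in either model,

$$
(O_1u)^\top Y_t(O_2v)=\sqrt\nu\,g_t+\kappa^{-1/2}(O_1u)^\top\Xi_t(O_2v).
$$

The lag-one autocorrelation of this series is at least

$$
\frac{\nu/2}{\nu+B_0^2/\kappa}=\frac{2\Delta}{1+4\Delta}\ge\Delta .
$$

Thus, for any subspace $\mathcal A\subseteq\mathbb R^p$,

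$$
\text{a clean pair with }u\perp O_1^\top\mathcal A\ \text{ implies }\ \rho(\mathcal A)\ge\Delta. \tag{A.8}
$$

The column version holds because $(v,u)$ is also clean. By Lemma A.3(a), $\mathbb P_x$ satisfies (A5). If $\Phi$ is unsatisfiable, the test of Lemma A.3(b) always rejects, so $\mathbb P_0$ satisfies (A5).

*Step 4: the two samples are close.* Let $x$ satisfy $\Phi$. For a $d\times d$ matrix $G$, put $[G]=\Sigma_e^{-1/2}\mathrm{vec}\,\iota(G)$. Then $\|[G]\|\le\sqrt\kappa\|G\|_F$ always, and $\|[G]\|\le2\|G\|_F/\sqrt b$ for $G\in\mathcal V$.

We bound the Frobenius norm of $H=\Sigma_e^{-1/2}(S_{W_x}-S_{W_0})\Sigma_e^{-1/2}$. There are at most $k^2$ terms from the skew-symmetric matrices, and each contributes at most $8\mu/b$. The remaining term is

$$
\nu\big([W_x-W_0][W_x]^\top+[W_0][W_x-W_0]^\top\big).
$$

The matrices $W_x$, $W_0$ and $W_x-W_0$ have Frobenius norm at most $d$, and the last lies in $\mathcal V$. Therefore

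$$
\|H\|_F\le\frac{8k^2\mu}b+4\nu d^2\sqrt{\frac\kappa b}
\le\frac{64k^2d^2}s+\frac{32B_0^2d^3\Delta}{\sqrt{\kappa N}}
\le\frac{Cd^3}{\sqrt{n_{\rm poly}}}.
$$

After whitening by $\Sigma_e$, the two samples are centered Gaussian vectors with covariances $\Psi_0,\Psi_x\succeq I$, and $\Psi_x-\Psi_0=T_n\otimes H$. Their symmetrized Kullback–Leibler divergence is

$$
\tfrac12\big\|\Psi_0^{-1/2}(T_n\otimes H)\Psi_x^{-1/2}\big\|_F^2\le n\|H\|_F^2\le\frac{Cd^6}{\Lambda_p}.
$$

By Pinsker's inequality and (A.6), the total variation distance between $\mathbb P_0$ and $\mathbb P_x$ is at most $0.01$.

*Step 5: deciding satisfiability.* The law $\mathbb P_0$ is defined from $\Phi$ alone. Its rounded version can be sampled in time polynomial in $p$, within total variation distance $0.01$. To see this, generate the Gaussian variables and evaluate (A.7) with polynomially many extra digits. Each entry has density at most $\sqrt\kappa$, so all roundings agree with the exact ones with probability at least $0.99$.

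Run the assumed algorithm on this sample and $\Sigma_e$, stopping it at its time bound.

For task (a), declare $\Phi$ satisfiable if the answer is $(k_0,k_0)$. If $\Phi$ is unsatisfiable, $\mathbb P_0$ is in the class, and the answer is $(k,k)$ with probability at least $2/3-0.01$. If $x$ satisfies $\Phi$, then $\mathbb P_x$ is in the class. By Step 4, the answer is $(k_0,k_0)$ with probability at least $2/3-0.02$.

For task (b), declare $\Phi$ satisfiable if $\dim\widehat{\mathcal A}<k$ and the test of Lemma A.3(b) accepts the rational subspace $O_1^\top\widehat{\mathcal A}$. This never happens for an unsatisfiable formula. Suppose $x$ satisfies $\Phi$. With probability at least $2/3-0.02$, the output has $\rho(\widehat{\mathcal A})<\Delta$, where $\rho$ is computed under $\mathbb P_x$. By (A.8), the test then accepts.

It remains to arrange (A.6). If $\Lambda_p\ge p^\epsilon$, some $p$ polynomial in $n_\Phi$ suffices. After repetition and a majority vote, 3-SAT is in BPP.

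If $\Lambda_p\ge(\log p)^{12J+1}$, where $12J=18k(k-1)$, take $p=2^{\lceil\sqrt{n_\Phi}\rceil}$. Since $d^6=O(n_\Phi^{6J})$, condition (A.6) holds for large $n_\Phi$. This decides 3-SAT in randomized time $2^{O(\sqrt{n_\Phi})}$. ∎

### A.6 Proof of Theorem 3.4

Put $\eta=\eta_N$. Since $\Delta_*\le1$, we may assume $\eta\le1/2$ and work on the event of Lemma A.1. Let

$$
\widehat L=\widehat\Gamma_1\widehat\Gamma_0^{-1/2},\qquad L=\Gamma_1\widehat\Gamma_0^{-1/2},\qquad D=\widehat L-L=\widehat\Gamma_0^{1/2}(\widehat K-K).
$$

Then $\widehat\Pi=\widehat L\widehat L^\top$ and $DD^\top\preceq4\eta^2\widehat\Gamma_0$.

Let $k>r$ and $\Theta\in\mathcal E_k$. The columns of $L$ lie in $\mathbb R^q\otimes\mathrm{range}(\mathbf R)$, so antisymmetry gives $\Theta^\top(\widehat L-D)^{\otimes k}=0$. Expand the product, and apply the Cauchy–Schwarz inequality to the $2^k-1$ terms that contain $D$. This yields

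$$
\Theta^\top\widehat\Pi^{\otimes k}\Theta\le2^k\,\Theta^\top\big\{(\widehat\Pi+DD^\top)^{\otimes k}-\widehat\Pi^{\otimes k}\big\}\Theta .
$$

So (3.1) fails, and $\widehat r_{\rm D}\le r$.

For the reverse inequality, let $\Pi=\Gamma_1\Gamma_0^{-1}\Gamma_1^\top$ be the covariance of $\mathrm{vec}\,\bar Y_t$. By the definition of $\Delta_*$, there are $V=(v_1,\dots,v_q)\neq0$ and a full-rank $U=(u_1,\dots,u_r)$ such that the map

$$
\pi(S)=\sum_j(v_j\otimes U)^\top S(v_j\otimes U)
$$

satisfies $\pi(\Pi)\succeq\frac12\Delta_*^2\pi(\Gamma_0)$. Also

$$
\widehat\Pi\succeq\tfrac12LL^\top-DD^\top\succeq\tfrac13\Pi-4\eta^2\widehat\Gamma_0.
$$

Hence $\pi(\widehat\Pi)\succeq\frac1{10}\Delta_*^2\pi(\widehat\Gamma_0)\succ0$ when $\eta/\Delta_*$ is small enough.

For $\mathbf j\in\{1,\dots,q\}^r$, put $\Theta_{\mathbf j}=\sum_\sigma\mathrm{sgn}(\sigma)\bigotimes_{i=1}^r(v_{j_i}\otimes u_{\sigma(i)})$, summing over permutations $\sigma$. These tensors lie in $\mathcal E_r$. Expanding the determinant gives

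$$
\sum_{\mathbf j}\Theta_{\mathbf j}^\top S^{\otimes r}\Theta_{\mathbf j}=r!\,\det\pi(S).
$$

For $n\ge CN/\Delta_*^2$,

$$
\frac{\det\pi(\widehat\Pi+4\eta^2\widehat\Gamma_0)}{\det\pi(\widehat\Pi)}\le\Big(1+\frac{40\eta^2}{\Delta_*^2}\Big)^r<1+2^{-r}.
$$

So some $\Theta_{\mathbf j}$ satisfies (3.1) with $k=r$. ∎
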